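# Robust Cost Colorings by Tangent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each class of a graph coloring be charged a non-negative, nondecreasing, concave function of its total weight. Fukunaga, Halldórsson and Nagamochi showed that a doubling algorithm, which is polynomial on interval graphs, finds one coloring that is 4-approximate for all such functions at once. We give a short, self-contained proof, in which each class of an optimal coloring pays for four of the algorithm's colors at the prices set by its tangent line. The same argument lowers their ratio on perfect graphs from 6 to 5. For non-negative, nondecreasing, sub-additive functions of the class weight, it lowers the ratio from 8 to 5 on interval graphs and from 12 to 9 on perfect graphs.

## 1 Introduction

Assigning jobs with fixed time intervals to machines amounts to coloring an interval graph. When machines come with volume discounts, the price of a color is a concave function of the weight placed on it. The discounts may be unknown when the schedule is made, so one would like a *robust* coloring, which is nearly optimal whatever they turn out to be.

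The main theorem of Fukunaga, Halldórsson and Nagamochi [4, Theorem 2.1] is that their algorithm ACS finds such a coloring, with ratio 4. Their proof averages the classes within each round of the algorithm and cuts the optimal coloring into dyadic blocks. It then forms two auxiliary sequences and compares them by a majorization lemma, which is proved by an exchange argument. Finally, it bounds the optimum from below by shifting the blocks. The purpose of this paper is to replace these steps by one direct comparison.

**Our results** We prove the theorem for the same algorithm and with the same constant. As in [4], all cost functions are non-negative and nondecreasing.

The tangent at the weight of an optimal class offers a price for any color: a fixed fee plus a rate per unit of weight. We sort these offers by rate and use each for four consecutive colors of ACS. Each fee is then paid at most four times. The charges for weight total no more than in the optimum, because the first $4j$ colors of ACS hold at least as much weight as any $j$ optimal classes. The only fact about concave functions that we need is the existence of a supporting line.

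Since the offers are sorted by rate and not by class weight, they need not be tangents to a concave function. Thus the concave hull construction used in [4] for the extensions is also unnecessary, and the ratios improve. The table lists our polynomial-time ratios, with those obtained from [4] in parentheses.

| Cost functions | Interval graphs | Perfect graphs |
|---|---|---|
| Concave, all at once | 4 (4) | 5 (6) |
| Sub-additive, all at once | 5 (8) | 9 (12) |
| Any one given function, uniform weights | 5 (8) | 9 (12) |

**Related work** We know of no published proof of the theorem other than that of [4]. Later work on concave costs includes the greedy set cover bounds of Cardinal and Dumeunier [2] and the exact scheduling methods of Muir and Toriello [12].

Our ingredients are all known. Halldórsson, Kortsarz and Shachnai [9] removed maximum $k$-colorable subgraphs for geometrically growing $k$ in order to approximate sum coloring. Viewing a tangent as a fixed charge plus a unit rate is standard in concave minimization; see Magnanti and Stratila [11]. Supporting lines followed by summation by parts are a classical route to the majorization inequality of Hardy, Littlewood and Pólya [10]; see also [13]. The affine bound that we use for sub-additive functions is familiar from buy-at-bulk network design, e.g., [5]. Our contribution is the pairing of one optimal class with four consecutive colors, in order of rate, which lets these ideas act directly on the two colorings.

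Another standard approach to robustness writes a concave function as a mixture of the rent-or-buy functions $\min(x,M)$, as Goel and Estrin [6] and Goel and Post [7] do for networks. That reduction could also be combined with Observation 2.1 below. Our proof needs no such representation.

**Organization of the paper** Section 2 proves the main theorem and extends it to perfect graphs and to sub-additive functions. Section 3 treats general cost functions under uniform weights. Section 4 lists what remains open.

### 1.1 Notation

The graph $G=(V,E)$ has vertex weights $w_v\ge 0$ and chromatic number $\chi$. We write $w(S)=\sum_{v\in S}w_v$. Weights are rational whenever running time is discussed. A *coloring* partitions $V$ into nonempty independent sets, its *classes*. A *$k$-subgraph* is a vertex set that induces a $k$-colorable graph; the only $0$-subgraph is $\emptyset$.

A *cost function* is a nondecreasing map $f:[0,\infty)\to[0,\infty)$. We assume neither $f(0)=0$ nor continuity at $0$. The cost of a coloring $C$ is $f(C)=\sum_{I\in C}f(w(I))$. The coloring is *$\rho$-approximate* for $f$ if $f(C)\le\rho f(D)$ for every coloring $D$.

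A *tariff* for $f$ is a pair $(a,b)$ of non-negative reals, the *fee* and the *rate*, such that
$$f(w(I))\le a+b\,w(I)\qquad\text{for every } I\subseteq V .$$
Since $V$ is finite, $(f(0),b)$ is a tariff for all large enough $b$.

## 2 One Coloring for All Concave or Sub-Additive Costs

The algorithm of [4] is as follows.

> **ACS**$(G)$
>
> 1. Set $U\leftarrow V$ and $k\leftarrow 1$.
> 2. While $k<\chi$: find a maximum weight $k$-subgraph $B\subseteq U$, color it with at most $k$ new colors, and set $U\leftarrow U\setminus B$ and $k\leftarrow 2k$.
> 3. Color $U$ with at most $\chi$ new colors.

We call the step performed with a given value of $k$ *round $k$*, counting Step 3 as the last round. Thus round $k$ creates at most $k$ classes. We list the classes in order of creation.

For an integer $p\ge1$ and a real $t\ge 1$, call an ordered coloring *$(p,t)$-prompt* if

- it has at most $p\chi$ classes, and
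- for each $j\ge0$ and each $j$-subgraph $S$, the vertices outside its first $pj$ classes weigh at most $t\cdot w(V\setminus S)$.

The main theorem uses only $p=4$ and $t=1$.

**Observation 2.1.** *The coloring found by ACS is $(4,1)$-prompt.*

*Proof.* The case $j=0$ is trivial. For $j\ge1$, let $k$ be the power of two with $j\le k<2j$. The rounds up to $k$ create at most $1+2+4+\dots+k<4j$ classes. If $k\ge\chi$, these rounds color all of $V$; taking $j=\chi$ gives the bound on the number of classes. If $k<\chi$, let $U$ be the uncolored set at the start of round $k$. Then $S\cap U$ is a candidate for $B$, so the round leaves weight at most $w(U\setminus S)\le w(V\setminus S)$ uncolored. □

**Theorem 2.1.** ([4]) *On every weighted graph, the coloring found by ACS is 4-approximate for all concave cost functions simultaneously. On interval graphs, it is found in polynomial time.*

The comparison behind the theorem holds for any cost function $f$.

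**Lemma 2.2.** *Let $C$ be a $(p,t)$-prompt coloring, and let $J_1,\dots,J_m$ be any coloring, with class weights $x_j=w(J_j)$. For any tariffs $(a_1,b_1),\dots,(a_m,b_m)$ for $f$,*
$$f(C)\le\sum_{j=1}^m\bigl(p\,a_j+t\,b_jx_j\bigr).$$

*Proof.* Renumber the classes $J_j$, along with their tariffs, so that $b_1\le\dots\le b_m$, and put $b_0=0$. Since $m\ge\chi$, the coloring $C$ has at most $pm$ classes. For $j=1,\dots,m$, apply tariff $j$ to those classes of $C$ numbered $p(j-1)+1,\dots,pj$ that exist, and let $y_j$ be their total weight. This gives
$$f(C)\le\sum_{j=1}^m\bigl(p\,a_j+b_jy_j\bigr).$$
Promptness, applied to the $(j-1)$-subgraph $J_1\cup\dots\cup J_{j-1}$, gives
$$y_j+\dots+y_m\le t\,(x_j+\dots+x_m).$$
Multiplying this by $b_j-b_{j-1}\ge0$ and summing over $j$ yields $\sum_j b_jy_j\le t\sum_j b_jx_j$. □

*Proof of Theorem 2.1.* Let $C$ be the coloring found by ACS, let $f$ be concave, and let $D$ be any coloring, with class weights $x_1,\dots,x_m$. If $x_j>0$, let $y\mapsto a_j+b_jy$ be a supporting line of $f$ at $x_j$. It lies above $f\ge0$ on all of $[0,\infty)$, so $a_j,b_j\ge0$ and $(a_j,b_j)$ is a tariff. If $x_j=0$, take a tariff with $a_j=f(0)$. In both cases,
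$$a_j+b_jx_j=f(x_j). \tag{2.1}$$
By Observation 2.1 and Lemma 2.2,
$$f(C)\le\sum_j(4a_j+b_jx_j)\le4\sum_jf(x_j)=4f(D).$$

ACS has $\lceil\log_2\chi\rceil+1$ rounds. On interval graphs, a maximum weight $k$-subgraph can be computed in polynomial time [1], and the greedy left-to-right rule gives a minimum coloring. □

This completes the proof of the main theorem. The remaining results come from changing either $(p,t)$ or the tariffs.

**Perfect graphs:** Following [4], we replace the exact choice of $B$ by a bicriteria approximation. The next lemma is from [3]. For completeness, we include a proof by standard threshold rounding.

We use two results from Grötschel, Lovász and Schrijver [8]. First, maximum weight cliques and minimum colorings of perfect graphs can be found in polynomial time. Second, one can optimize in polynomial time over a rational polytope whose inequalities have polynomial size and can be separated in polynomial time.

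**Lemma 2.3.** *Fix a rational $s>1$. Given a perfect graph $G$, a set $U\subseteq V$ and an integer $k\ge1$, one can find in polynomial time a set $B\subseteq U$, colored with at most $sk$ colors, such that $w(U\setminus B)\le\frac{s}{s-1}\,w(U\setminus S)$ for every $k$-subgraph $S\subseteq U$.*

*Proof.* Minimize $\sum_{v\in U}w_v(1-z_v)$ over $z\in[0,1]^U$, subject to $\sum_{v\in Q}z_v\le k$ for every clique $Q\subseteq U$. Separation is a maximum weight clique problem, so this takes polynomial time. The incidence vector of $S$ is feasible, so the minimum is at most $w(U\setminus S)$.

For an optimal $z$, let $B=\{v\in U: z_v\ge1/s\}$. Every clique in $B$ has at most $sk$ vertices, so by perfection a minimum coloring of $B$ uses at most $sk$ colors. Each $v\in U\setminus B$ has $1-z_v>(s-1)/s$, which gives the weight bound. □

Let $\mathrm{ACS}_s$ be ACS with $B$ chosen and colored as in Lemma 2.3.

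**Observation 2.4.** *On perfect graphs, $\mathrm{ACS}_{5/4}$ finds a $(5,5)$-prompt coloring and $\mathrm{ACS}_{3/2}$ finds a $(6,3)$-prompt coloring, both in polynomial time.*

*Proof.* Take $j$, $k$, $S$ and $U$ as in the proof of Observation 2.1. The rounds up to $k$ now create at most $s(1+2+4+\dots+k)<4sj$ classes. If $k\ge\chi$, they color all of $V$. Otherwise, by Lemma 2.3 applied to $S\cap U$, they leave weight at most $\frac{s}{s-1}w(V\setminus S)$. For both values of $s$, the coloring is therefore $(4s,\frac{s}{s-1})$-prompt. Each round takes polynomial time, by Lemma 2.3 and [8]. □

**Theorem 2.2.** *On weighted perfect graphs, the coloring found by $\mathrm{ACS}_{5/4}$ is 5-approximate for all concave cost functions simultaneously.*

*Proof.* With the tariffs of (2.1), Lemma 2.2 gives $f(C)\le\sum_j(5a_j+5b_jx_j)=5f(D)$. □

For $s=3/2$, which is the choice made in [4], the same line recovers the ratio 6 of that paper.

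**Sub-additive costs:** As in [4], a cost function $f$ is *sub-additive* if $f(y)\le\lceil y/x\rceil f(x)$ whenever $0<x\le y$. This includes every cost function that satisfies $f(x+y)\le f(x)+f(y)$ for all $x,y\ge 0$.

**Theorem 2.3.** *A $(p,t)$-prompt coloring is $(p+t)$-approximate for all sub-additive cost functions simultaneously. In particular, ACS achieves ratio 5 on weighted interval graphs and $\mathrm{ACS}_{3/2}$ achieves ratio 9 on weighted perfect graphs, both in polynomial time.*

*Proof.* Let $C$ be the prompt coloring, and let $D$ be any coloring, with class weights $x_1,\dots,x_m$. If $x_j>0$, then
$$f(y)\le(1+y/x_j)\,f(x_j)\qquad\text{for all } y\ge0,$$
by sub-additivity when $y\ge x_j$ and by monotonicity when $y<x_j$. So $(a_j,b_j)=(f(x_j),f(x_j)/x_j)$ is a tariff. If $x_j=0$, take a tariff with $a_j=f(0)$. In both cases $a_j\le f(x_j)$ and $b_jx_j\le f(x_j)$, and Lemma 2.2 gives $f(C)\le(p+t)f(D)$. □

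## 3 General Monotone Costs with Uniform Weights

Without sub-additivity, it may pay to split a class. As in [4], we split the classes of a robust coloring once $f$ is known. We assume that all vertices have the same positive weight, which we scale to 1, and we put $n=|V|$.

**Theorem 3.1.** *Let $G$ have unit weights, and let $f$ be any cost function, given by the values $f(1),\dots,f(n)$. The classes of a $(p,t)$-prompt coloring $C$ can be split in polynomial time to give a coloring $C'$ that is $(p+t)$-approximate for $f$.*

*Proof.* Define the cost function
$$g(y)=\min_{q\in\{1,\dots,n\}}\lceil y/q\rceil f(q).$$
Split each class $I$ of $C$ into $\lceil |I|/q\rceil$ pieces of size at most $q$, where $q$ attains the minimum for $y=|I|$. Since $f$ is nondecreasing, $f(C')\le g(C)$.

Let $D$ be any coloring, with class sizes $x_1,\dots,x_m$. Taking $q=x_j$ shows that $(f(x_j),f(x_j)/x_j)$ is a tariff for $g$. Lemma 2.2, applied to $g$, gives $g(C)\le(p+t)f(D)$. □

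Combining this with Observations 2.1 and 2.4 gives the last row of the table.

**Corollary 3.1.** *For uniform positive weights and any given cost function, a 5-approximate coloring of an interval graph and a 9-approximate coloring of a perfect graph can be found in polynomial time.*

## 4 Conclusions

All of the ratios above follow from Lemma 2.2. The argument leaves the following questions unanswered.

- What is the least $\rho$ such that every weighted graph has a coloring that is $\rho$-approximate for all concave cost functions? The bounds $4/3\le\rho\le4$ of [4] are unchanged.
- Can ratio 4 for concave cost functions be reached in polynomial time on perfect graphs?
- Do sub-additive cost functions require a larger ratio than concave ones?

## References

[1] E. M. Arkin and E. B. Silverberg. Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics*, 18:1–8, 1987.

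[2] J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.

[3] T. Fukunaga, M. M. Halldórsson, and H. Nagamochi. "Rent-or-buy" scheduling and cost coloring problems. In *Proc. FSTTCS*, LNCS 4855, 2007.

[4] T. Fukunaga, M. M. Halldórsson, and H. Nagamochi. Robust cost colorings. In *Proc. SODA*, 2008.

[5] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[6] A. Goel and D. Estrin. Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. In *Proc. SODA*, pages 499–505, 2003.

[7] A. Goel and I. Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. arXiv:1004.2291, 2010.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

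[9] M. M. Halldórsson, G. Kortsarz, and H. Shachnai. Sum coloring interval and $k$-claw free graphs with application to scheduling dependent jobs. *Algorithmica*, 37:187–209, 2003.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[11] T. L. Magnanti and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

[12] C. Muir and A. Toriello. Interval scheduling with economies of scale. Preprint, Optimization Online, 2022.

[13] C. P. Niculescu and F. Popovici. The extension of majorization inequalities within the framework of relative convexity. *Journal of Inequalities in Pure and Applied Mathematics*, 7(1), Article 27, 2006.
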